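# OPTIMAL DATA SELECTION FOR CONTINUAL LEARNING: A CIRCULAR FRONTIER BETWEEN LEARNING AND FORGETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing which examples of a new task to train on changes how much of an old task is forgotten. Existing theory compares particular scores with uniform sampling. We ask what the best possible rule achieves. In the linear teacher–student model of Zheng et al. (2026), with $k$ outputs and many more latent features, we show that the optimal updates lie on a circular arc. The angle $\phi$ of the arc is set by the retained fraction $B$ through $\cos^k\phi=B$. No rule does better, and an explicit score attains the arc after giving up a factor $O(\sqrt k)$ in the budget. In the same regime, the benefits of novelty and residual scoring vanish. Selection can even remove forgetting entirely. For an arbitrary error matrix, we determine the critical budget exactly and show that it is $e^{-\mathcal I}$ up to a factor $O(\sqrt k)$, where $\mathcal I$ is the mutual information between the old model's error and the shared features. The same exponent gives the pool size needed when weights are chosen jointly on a finite sample.

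## 1 INTRODUCTION

Forgetting can be limited by changing the optimizer, as in gradient projection (Farajtabar et al., 2020), or by changing the data that the optimizer sees. In a linear model, projection preserves the old task perfectly. How close can data selection come, and how much data must it discard to get there?

Zheng et al. (2026) introduced a model in which this question is precise. Two tasks share one block of latent features, and the second task is learned under an isotropic weight penalty. They showed that a score helps when it inflates the variance of the task-specific block more than that of the shared block. This mechanism has two limits. Its effect disappears as the latent dimension grows, and it cannot bring forgetting to zero.

We optimize over all selection rules and find a stronger mechanism. The old model's error is a sum of independent shared and task-specific parts. Selection can make these parts negatively correlated, as in Berkson's paradox (Berkson, 1946). The gradient along the shared features then weakens or cancels, while the task-specific features are still learned. The cost depends on the number of outputs and not on the number of features.

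Our main result describes the resulting frontier. Uniform sampling moves the student along a chord, and selection widens this chord to a lens bounded by two circular arcs. We then compute the budget at which forgetting can vanish for any error matrix. Finally, we show that jointly optimized weights on a finite pool obey the same exponent.

## 2 Related Work

**Selection in continual learning.** The closest work is Zheng et al. (2026), whose model, built on Hiratani (2024), we adopt. Their theory evaluates given scores through a block-scalar approximation of the selected covariance. Other methods select current-task data by gradient alignment (Yoon et al., 2021) or favor low-loss examples (Sanyal et al., 2025). Okanohara (2026) computes a learning–retention frontier under a constraint on the update dynamics. We know of no earlier frontier over all rules for selecting current-task data.

**Steering a fixed learner.** Machine teaching constructs examples that produce a target model (Liu & Zhu, 2016). Hanneke et al. (2025) and Zhang (2026) determine how many weighted examples recover the full-data regression loss, the latter through conic combinations of residual–feature products. We use such combinations to move away from the full-data fit.

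**Sensitivity to dropping data.** Broderick et al. (2020), Moitra & Rohatgi (2022) and Azar et al. (2025) study how deleting samples moves a least-squares coefficient. Gupta & Rothenhäusler (2023) measure such shifts by relative entropy. Linear programming duality and entropy bounds are familiar in that literature, and we use both. Here a whole block of coefficients is controlled, and the penalty, the target update and the allocation of effort across outputs are all free.

## 3 Set-up

**Model.** A latent $s=(s_s,s_p)\sim\mathcal N(0,I_N)$ has $d=\alpha N$ shared coordinates, with $0<\alpha<1$. Let $\Pi$ project onto them, and let $\langle\cdot\rangle$ denote expectation. Task $\mu$ has inputs $A_\mu s\in\mathbb R^{N/\gamma}$ and targets $B_\mu s\in\mathbb R^k$. The matrices have $\mathcal N(0,1/N)$ entries. Across tasks, shared feature columns have correlation $\rho_a>0$, the other feature columns are independent, and readout columns have correlation $\rho_b$.

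A *rule with budget $B$* is any acceptance probability $w:\mathbb R^N\to[0,1]$ with $\langle w\rangle=B$. It may use the input, the label and both tasks. Random thinning reproduces its effect at any smaller budget. Starting from $W_1=B_1A_1^\dagger$, the student minimizes

$$B^{-1}\big\langle w(s)\,\|(W_1+\Delta W)A_2s-B_2s\|^2\big\rangle+\frac{\lambda}{\gamma}\|\Delta W\|_F^2,\qquad 0<\lambda<\infty. \tag{1}$$

**Leading-order losses.** Let $C=\langle w\,ss^\top\rangle/B$ and $X=C/\lambda$. The initial error is $E=(E_s,E_p)=B_2-\rho_aB_1\Pi$. As $\gamma\to0$, the correction $D$ and the remaining error $F=E-D$ satisfy

$$D=EX(I+X)^{-1},\qquad\text{equivalently}\qquad D=FX, \tag{2}$$

and the test losses are

$$\mathcal L_1=\rho_a^2\|D\Pi\|_F^2/k,\qquad \mathcal L_2=\|F\|_F^2/k. \tag{3}$$

Our results concern Eqs. (2)–(3), with no approximation of $C$.

**Few outputs.** Call $E$ *balanced* if $E_sE_s^\top=a^2I_k$ and $E_pE_p^\top=b^2I_k$ with $a,b>0$. This is the limit $k\ll N$ of the model, with

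$$a^2=\alpha\eta_s,\qquad b^2=1-\alpha,\qquad \eta_s=1-2\rho_a\rho_b+\rho_a^2.$$

Passing from Eq. (1) to a balanced $E$ changes the losses by $O(\sqrt\gamma+\sqrt{k/N})$, uniformly over all rules and penalties (Appendix A.1).

## 4 Theory: the optimal trade-off

**A plane of updates.** Let $E$ be balanced and put $e=(a,b)$. For $z=(z_s,z_p)\in\mathbb R^2$, the update $D(z):=(z_sE_s/a,\ z_pE_p/b)$ has losses

$$\mathcal L_1(z)=\rho_a^2z_s^2,\qquad \mathcal L_2(z)=\|e-z\|^2.$$

We say that $z$ *dominates* an outcome if these losses are no larger than the outcome's. Uniform sampling traces the chord from $0$ to $e$. For $0<\phi<\pi/2$, define the lens

$$\Lambda(\phi)=\{z:\ z\cdot(e-z)\ge|\det(z,e)|\cot\phi\}. \tag{4}$$

It consists of the points where $z$ and $e-z$ form an angle of at most $\phi$. It is the intersection of the two discs of radius $\|e\|/(2\sin\phi)$ whose boundaries pass through $0$ and $e$.

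**The frontier is a circular arc.** Every rule with budget $B$, at every penalty, is dominated by a point of $\Lambda(\phi_B)$, where

$$\cos^k\phi_B=B. \tag{5}$$

Conversely, every point of $\Lambda(\psi_B)$ except $0$ and $e$ is attained, for an explicit angle satisfying

$$B\le\cos^k\psi_B\le2c_kB,\qquad c_k:=1+\sqrt{\pi k/2} \tag{6}$$

(Proposition 1). If $B=e^{-\kappa k}$ and $k\to\infty$, both angles converge to $\arccos e^{-\kappa}$, so the frontier is determined exactly.

Equation (2) explains the circle. The correction is the image of the remaining error under $C/\lambda$. The penalty sets its length freely, while the budget limits the angle through which $C$ can turn it. A locus of constant angle is an arc. The main difficulty is to exclude rules that treat the outputs unequally, since the losses are not convex in $C$.

**An explicit score attains the arc.** Choose $z\ne0,e$ on the boundary of $\Lambda(\psi_B)$, and set $D=D(z)$ and $F=E-D$. Keep the top fraction $B$ of samples by

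$$\sigma(s)=\frac{(Ds)\cdot(Fs)}{\|Fs\|^2}. \tag{7}$$

At the appropriate penalty, the student returns exactly $D$. The score favors samples whose error after the planned update is small and points along that update.

**Novelty and residual scoring miss this gain.** For balanced $E$, residual selection reproduces the uniform curve at every budget. At a fixed budget, novelty selection moves the curve by $O(N^{-1/2})$ (Appendix A.5). The angle $\psi_B$ does not depend on $N$.

For example, take $k=5$, $B=\alpha=1/2$ and $(\rho_a,\rho_b)=(0.9,0.1)$. Then $\psi_B\approx18.8^\circ$ and $\phi_B\approx29.5^\circ$. At one quarter of the initial task-2 loss, score (7) removes about 22% of the forgetting incurred by uniform sampling. No rule removes more than 32%.

**Selection approaches gradient projection.** When $\tan\phi>a/b$, the arc crosses the axis $z_s=0$ at $z_p=b-a\cot\phi$. Otherwise the lens meets this axis only at $0$. Every rule has $\mathcal L_2<\|e\|^2$, so

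$$\mathcal L_1=0\quad\Longrightarrow\quad\mathcal L_2\ge\frac{a^2}{1-B^{2/k}}. \tag{8}$$

Whenever the right side is below $\|e\|^2$, it is attained with zero forgetting at budget $B/(2c_k)$. Gradient projection achieves $\mathcal L_2=a^2$. The price of acting through the data alone is therefore the factor $(1-B^{2/k})^{-1}$.

## 5 Extension to arbitrary error matrices

**Mutual information sets the critical budget.** For any $E\ne0$, let $B_c$ be the supremum of the budgets at which some rule and penalty give $\mathcal L_1=0$. Set $B_c=0$ if there are none. Let $\mathcal I$ be the mutual information between $Es$ and $s_s$. Then (Proposition 2)

$$B_c=\inf_{M\in\mathbb R^{k\times d}}\big\langle(1-Es\cdot Ms_s)_+\big\rangle,\qquad \frac{e^{-\mathcal I}}{c_k}\le B_c\le e^{-\mathcal I}. \tag{9}$$

The critical budget is the smallest hinge loss for predicting the old model's error from the shared features.

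**Task similarity and output dimension enter through one number.** If $E_p$ has rank $k$, then

$$\mathcal I=\tfrac12\log\frac{\det EE^\top}{\det E_pE_p^\top}.$$

For balanced $E$ and equal blocks, $e^{-\mathcal I}=(1+\eta_s)^{-k/2}$. For the task pair above, $B_c$ lies between 27% and 62% with one output, and between 2% and 9% with five.

In the Gaussian model with $\eta_s>0$, almost surely $\mathcal I<\infty$ if and only if $k\le N-d$. Selection can thus remove forgetting exactly when the outputs do not outnumber the task-specific features.

## 6 Extension to finite pools

Given $n$ independent samples, a selector can inspect them together and choose arbitrary nonnegative weights. Absorbing the penalty into the weights gives $X=\sum_iw_is_is_i^\top$ in Eq. (2).

**Joint optimization does not change the exponent.** The probability that some nonzero weights give $\mathcal L_1=0$ is at most $\exp(ne^{-\mathcal I})-1$. It is close to one when $n$ is a large multiple of $c_kkd\,e^{\mathcal I}$ (Proposition 3). The critical pool size therefore satisfies

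$$\log n_c=\mathcal I+O(\log N). \tag{10}$$

For balanced $E$ with fixed $a,b$, pools of polynomial size can remove forgetting if and only if $k=O(\log N)$.

**Any fixed improvement requires exponentially many samples.** If $E$ is balanced and $\log n=o(k)$, then with high probability no weights improve on the uniform population curve by more than $o(1)$. In the other direction, a linear program realizes any prescribed point of $\Lambda(\phi)\setminus\{0,e\}$ from $\cos^{-k}\phi$ samples, up to polynomial factors (Proposition 4).

## 7 Discussion

With few outputs, the useful effect of selection lies in the covariance between shared and task-specific features, which a block-diagonal analysis sets to zero. Shaping this covariance lets an unmodified ridge learner approach gradient projection. The cost is exponential in the number of outputs, because one decision per example must serve all of them.

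**Limitations.** The model is linear, Gaussian and noiseless, and our constructions assume that the selector knows $E$ and $\Pi$. Exactly zero forgetting refers to the limit $\gamma\to0$. We obtain the full frontier only for balanced $E$. We have not closed the factor $2c_k$ in Eq. (6), which matters at moderate budgets. For finite pools, our converse is sharp in the exponent at the zero-forgetting threshold, but it does not recover the whole lens. We report no experiments, and all numerical values are evaluations of the formulas.

## REFERENCES

E. Azar, M. J. Feldman, and B. Nadler. Robustness of OLS to sample removals: Theoretical analysis and implications. arXiv:2512.23069, 2025.

J. Berkson. Limitations of the application of fourfold table analysis to hospital data. *Biometrics Bulletin*, 1946.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

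T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.

M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

S. Gupta and D. Rothenhäusler. The s-value: Evaluating stability with respect to distributional shifts. *NeurIPS*, 2023.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 2023.

N. Hiratani. Disentangling and mitigating the impact of task similarity for continual learning. *NeurIPS*, 2024.

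J. Liu and X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.

A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284, 2022.

D. Okanohara. A thermodynamic theory of learning part II: History-dependent reachability and continual learning. arXiv:2602.07950, 2026.

S. Sanyal, H. Prairie, R. Das, A. Kavis, and S. Sanghavi. Upweighting easy samples in fine-tuning mitigates forgetting. arXiv:2502.02797, 2025.

J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

J. Yoon, D. Madaan, E. Yang, and S. J. Hwang. Online coreset selection for rehearsal-based continual learning. arXiv:2106.01085, 2021.

G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.

C. X. Zheng et al. Data selection for continual learning: A theoretical analysis of sample scoring under task similarity. arXiv:2612.21719, 2026.

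## A Derivation of the frontier

### A.1 Uniform reduction and Gaussian facts

**Reduction.** Let $\Gamma=\gamma A_2^\top A_2$, $\Gamma'=\gamma A_2^\top A_1$ and $\mathcal E=B_2-W_1A_2$. The normal equations of Eq. (1) give

$$\Delta WA_2=\mathcal EP_\Gamma\Gamma,\qquad \Delta WA_1=\mathcal EP_\Gamma\Gamma',\qquad P_\Gamma:=(\Gamma+X^{-1})^{-1},$$

extended by continuity to singular $X$. Since $P_\Gamma-P_I=P_\Gamma(I-\Gamma)P_I$, we have $\|P_\Gamma-P_I\|\le\|\Gamma^{-1}\|\,\|\Gamma-I\|$ for every $X$.

By standard Gaussian singular value bounds, $\|\Gamma-I\|$, $\|\Gamma'-\rho_a\Pi\|$ and $\|\mathcal E-E\|_F/\sqrt k$ are $O(\sqrt\gamma)$ in probability. At fixed $\alpha$ and $k\le\min(d,N-d)$, the singular values of $E_s$ and $E_p$ are within $O(\sqrt{k/N})$ of $a$ and $b$. Replacing them by $a$ and $b$ gives a balanced matrix. As $\|P_I\|\le1$, the resulting errors in the losses are uniform in $X$.

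**Entropy.** The selected law has density at most $1/B$ relative to $\mathcal N(0,I_N)$, so its relative entropy is at most $\log(1/B)$. The centered Gaussian maximizes entropy at a given second moment, so

$$\operatorname{tr}C-N-\log\det C\le2\log(1/B). \tag{11}$$

**Tails.** Let $\bar\Phi$ be the standard normal tail. Its hazard rate equals $\sqrt{2/\pi}$ at zero and has derivative at most one. Hence

$$2e^{x^2/2}\,\bar\Phi(x)\ge\big(1+\sqrt{\pi/2}\,x\big)^{-1},\qquad x\ge0. \tag{12}$$

Let $u\sim\mathcal N(0,I_k)$ and $0\le\theta<\pi/2$. Applying Eq. (12), rescaling $u$ by $\cos\theta$, and using Jensen's inequality gives

$$\big\langle\bar\Phi(\|u\|\tan\theta)\big\rangle\ge\frac{\cos^k\theta}{2}\Big\langle\frac1{1+\sqrt{\pi/2}\,\|u\|\sin\theta}\Big\rangle\ge\frac{\cos^k\theta}{2c_k}. \tag{13}$$

### A.2 From an arbitrary rule to points in the plane

Bars denote averages over $j=1,\dots,k$. For points $z_j\in\mathbb R^2$ with $z_j\cdot(e-z_j)>0$, define

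$$t_j=\frac{\|z_j\|^2}{z_j\cdot(e-z_j)},\qquad \xi_j=\frac{z_j\cdot(e-z_j)}{\|e-z_j\|^2},\qquad \tilde\xi=\Big(\prod_j\xi_j\Big)^{1/k}.$$

**Lemma 1 (Planar reduction).** *Let $E$ be balanced. For every rule with budget $B$ and every penalty, there are such points with $\mathcal L_\mu\ge\overline{\mathcal L_\mu(z_j)}$ for $\mu=1,2$, and $\tilde\xi/\bar t\ge B^{2/k}$.*

*Proof.* Rotate the outputs so that $FF^\top$ is diagonal. This preserves balance and both losses. The rows $f_j$ of $F$ are now orthogonal and nonzero. The rows of $D$ are $d_j=Xf_j$, and $d_j\cdot f_j>0$ because $X\succ0$.

The $j$th rows of $E\Pi/a$ and $E(I-\Pi)/b$ form an orthonormal basis of a plane, and these $k$ planes are mutually orthogonal. Let $z_j$ be the coordinates of the projection of $d_j$ onto plane $j$. The projection of $f_j$ is $e-z_j$, which gives both loss inequalities. The components of $d_j$ and $f_j$ outside the plane are opposite, so

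$$z_j\cdot(e-z_j)\ge d_j\cdot f_j>0,\qquad\|e-z_j\|\le\|f_j\|. \tag{14}$$

Let $O$ have columns $f_j/\|f_j\|$, and put $C_0=O^\top CO$ and $T=COC_0^{-1}O^\top C$. The matrix $C-T$ vanishes on the range of $O$. On the orthogonal complement it is the Schur complement $S$ of $C_0$. Thus $\operatorname{tr}C=\operatorname{tr}T+\operatorname{tr}S$ and $\det C=\det C_0\det S$. Since $\operatorname{tr}S-\log\det S\ge N-k$, Eq. (11) gives

$$2\log(1/B)\ge\operatorname{tr}T-k-\log\det C_0.$$

The matrix $C^{-1/2}TC^{-1/2}$ is the orthogonal projector onto the span of the vectors $C^{1/2}f_j$. Therefore, for each $j$,

$$T\succeq\frac{Cf_jf_j^\top C}{f_j^\top Cf_j}=\lambda\frac{d_jd_j^\top}{d_j\cdot f_j}.$$

Taking the trace over plane $j$, summing and using Eq. (14) gives $\operatorname{tr}T\ge k\lambda\bar t$. Equation (14) also gives $(C_0)_{jj}\le\lambda\xi_j$, so $\det C_0\le(\lambda\tilde\xi)^k$ by Hadamard's inequality. Consequently

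$$\tfrac2k\log(1/B)\ge\lambda\bar t-1-\log(\lambda\tilde\xi)\ge\log(\bar t/\tilde\xi).\qquad\square$$

### A.3 Unequal treatment of outputs does not beat the lens

Individual points $z_j$ may lie outside the lens. We show that a single point of the lens still dominates their average losses.

**Lemma 2 (Domination by the lens).** *If $\tilde\xi/\bar t\ge\cos^2\phi$, then some $z\in\Lambda(\phi)$ satisfies $\mathcal L_\mu(z)\le\overline{\mathcal L_\mu(z_j)}$ for $\mu=1,2$.*

*Proof.* Rescale so that $\|e\|=1$, and let $e^\perp=(b,-a)$. Write

$$e-z_j=u_je+h_je^\perp,\qquad \ell_j=u_j^2+h_j^2,\qquad h=\overline{|h_j|}.$$

We first prove

$$\bar\ell\ge h^2+(\bar\ell+h\cot\phi)^2. \tag{15}$$

By definition, $z_j\cdot(e-z_j)=\ell_j\xi_j$ and $\|z_j\|^2=\ell_j\xi_jt_j$. Expanding $\|e\|^2$ and the Gram determinant of $z_j$ and $e-z_j$ gives

$$1=\ell_j(1+2\xi_j+\xi_jt_j),\qquad h_j^2=\ell_j^2\xi_j(t_j-\xi_j).$$

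In particular $\bar\ell\le1$, which proves Eq. (15) when $h=0$. Suppose $h>0$, and set

$$q_j=\frac1{1+\xi_j}\in(0,1),\qquad\nu_j=\frac{t_j-\xi_j}{1+t_j}\in[0,1).$$

The two identities combine to $h_j^2=\nu_j(\ell_j-\ell_j^2/q_j)$. Two applications of Cauchy–Schwarz yield

$$h^2\le\bar\nu\big(\bar\ell-\overline{\ell_j^2/q_j}\big)\le\bar\nu\big(\bar\ell-\bar\ell^2/\bar q\big). \tag{16}$$

Let $g$ be the geometric mean of the numbers $1+\xi_j$. Convexity of $x\mapsto\log(1+\exp x)$ gives $g\ge1+\tilde\xi$. The arithmetic–geometric mean inequality gives

$$1-\bar q\ge\frac{\tilde\xi}{g},\qquad 1-\bar\nu\ge\frac{g}{1+\bar t},\qquad\text{and hence}\qquad 0<\bar\nu\le\frac{\bar t-\tilde\xi}{1+\bar t}.$$

It follows that

$$\frac{(1-\bar q)(1-\bar\nu)}{\bar\nu}\ge\frac{\tilde\xi}{\bar t-\tilde\xi}\ge\cot^2\phi.$$

Substituting into Eq. (16),

$$\bar\ell\ge\frac{h^2}{\bar\nu}+\frac{\bar\ell^2}{\bar q}\ge h^2+\frac{h^2\cot^2\phi}{1-\bar q}+\frac{\bar\ell^2}{\bar q}\ge h^2+(\bar\ell+h\cot\phi)^2,$$

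where the last step is Cauchy–Schwarz. This proves Eq. (15).

Now let $u_*=(\bar\ell-h^2)^{1/2}$ and $z^*=e-u_*e-he^\perp$. Then $\|e-z^*\|^2=\bar\ell$. By Eq. (15), $z^*\cdot(e-z^*)=u_*-\bar\ell\ge h\cot\phi$, so $z^*\in\Lambda(\phi)$. Jensen's inequality gives $\bar u\le u_*$, whence

$$z_s^*=a-au_*-bh\le\overline{z_{j,s}}\le\big(\overline{z_{j,s}^2}\big)^{1/2}.$$

If $z_s^*\ge0$, take $z=z^*$. Otherwise move from $z^*$ toward $e$ until $z_s=0$. This decreases $\mathcal L_2$ and stays in the lens, which is convex. $\square$

### A.4 The frontier

Let $\theta$ have density proportional to $\cos^{k-1}\theta$ on $(-\pi/2,\pi/2)$, and let $\theta_B$ be its upper-$B$ quantile. Define $\psi_B\in(0,\pi/2)$ by

$$\tan\psi_B=\frac{\int_{\theta_B}^{\pi/2}\sin\theta\cos^k\theta\,d\theta}{\int_{\theta_B}^{\pi/2}\cos^{k+1}\theta\,d\theta}. \tag{17}$$

**Proposition 1 (Circular frontier).** *Let $E$ be balanced and $0<B<1$.*

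*(a) Every rule with budget $B$, at every penalty, is dominated by a point of $\Lambda(\phi_B)$.*

*(b) For each $z\in\Lambda(\psi_B)\setminus\{0,e\}$, some rule with budget $B$ and some penalty give $D=D(z)$. On the boundary, the rule is hard selection by score (7).*

*(c) The angle $\psi_B$ satisfies Eq. (6).*

*Proof.* (a) Combine Lemmas 1 and 2.

(b) Let $z$ lie on the boundary, and write $\psi=\psi_B$. Choose orthonormal $\hat u,\hat v\in\mathbb R^2$ with

$$e-z=\|e-z\|\hat u,\qquad z=\|z\|(\cos\psi\,\hat u+\sin\psi\,\hat v).$$

Put $U=D(\hat u)$ and $V=D(\hat v)$. Their $2k$ rows are orthonormal, so $u=Us$ and $v=Vs$ are independent standard Gaussian vectors. The scalar $g=u\cdot v/\|u\|$ is standard normal and independent of $u$. Thus $\theta=\arctan(g/\|u\|)$ is the latitude of the Gaussian vector $(u,g)\in\mathbb R^{k+1}$. It has the density above and is independent of that vector's norm.

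Score (7) equals $(\|z\|/\|e-z\|)(\cos\psi+\sin\psi\tan\theta)$, so the retained event is $\{\theta>\theta_B\}$. This event is invariant under a common orthogonal transformation of $u$ and $v$, and it does not involve the other coordinates. The selected moments of $uu^\top$ and $uv^\top$ are therefore $cI_k$ and $c\tau I_k$, where $c>0$ and

$$\tau=\frac{\langle g\|u\|\mathbf 1_{\theta>\theta_B}\rangle}{\langle\|u\|^2\mathbf 1_{\theta>\theta_B}\rangle}=\tan\psi.$$

Hence $UC=c(U+\tau V)$. With $\lambda=c\|e-z\|/(\|z\|\cos\psi)$, we obtain $D(e-z)X=D(z)$, which is Eq. (2).

The angle $\psi_{B'}$ is continuous in $B'$ and tends to zero as $B'\to1$. Every interior point is therefore attained at some budget $B'\in(B,1]$, and then at budget $B$ by thinning.

(c) Equation (17) is a weighted mean of $\tan\theta$ over $\theta>\theta_B$, so $\psi_B\ge\theta_B$. If $B\le1/2$, then $\theta_B\ge0$, and Eq. (13) gives

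$$B=\big\langle\bar\Phi(\|u\|\tan\theta_B)\big\rangle\ge\frac{\cos^k\psi_B}{2c_k}.$$

For $B>1/2$ this bound is trivial. Finally, apply Lemma 1 to the rule in (b). All its points $z_j$ equal $z$, so $\cos^2\psi_B=\tilde\xi/\bar t\ge B^{2/k}$. $\square$

### A.5 Novelty and residual scores

Let $E$ be balanced. A rule depending only on the residual $\|Es\|^2$ is invariant under orthogonal transformations of the row space of $E$ and of its complement. Thus $EC=cE$, and $D$ lies on the uniform chord.

The leading-order novelty score is proportional to $(1-\rho_a^2)\|s_s\|^2+\|s_p\|^2$, so it gives $C=\operatorname{diag}(c_sI_d,c_pI_{N-d})$. At fixed $B$ and $\alpha$, Eq. (11) forces $c_s,c_p=1+O(N^{-1/2})$. The losses then differ from those of uniform sampling by $O(N^{-1/2})$, uniformly in $\lambda$.

## B The critical budget

Rotating the outputs and deleting zero rows, we may assume that $E$ has full row rank. This can only decrease $k$. Write $Y_M=Es\cdot Ms_s$.

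If $\mathcal I<\infty$, the rows of $E$ and the shared basis vectors are linearly independent, so $(Es,s_s)$ has a density. If $\mathcal I=\infty$, there are $y$ and $v\ne0$ with $y^\top E=(v^\top,0)$. Then $M=t\,yv^\top$ gives $Y_M=t(v\cdot s_s)^2$, and $\langle e^{-Y_M}\rangle\to0$ as $t\to\infty$.

**Lemma 3 (A symmetrizing rule).** *If $\mathcal I<\infty$, some $Y=Y_M$ satisfies $\langle e^{-Y}\rangle=e^{-\mathcal I}$. The rule $w=\min(1,e^{-2Y})$ has budget at least $e^{-\mathcal I}/c_k$. Under this rule, $(Es,s_s)$ and $(-Es,s_s)$ have the same law.*

*Proof.* In canonical coordinates, $Es$ and $s_s$ consist of independent pairs $(x_i,y_i)$ of standard normals with correlations $r_i\in[0,1)$, together with independent unpaired coordinates. There are at most $k$ pairs, and $e^{-\mathcal I}=\prod_i(1-r_i^2)^{1/2}$.

Set $Y=\sum_ir_ix_iy_i/(1-r_i^2)$. Let $p$ be the joint density. Let $q$ be the density obtained by making each pair two independent $\mathcal N(0,1-r_i^2)$ variables. The bivariate normal formula gives $e^{-Y}p=e^{-\mathcal I}q$, which proves the first claim. It also gives $wp=e^{-\mathcal I}e^{-|Y|}q$, which has the stated symmetry.

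Under $q$, conditionally on the $x_i$, the variable $Y$ is centered normal with a variance $\varsigma^2$ whose mean is $\sum_ir_i^2\le k$. The conditional mean of $e^{-|Y|}$ is $2e^{\varsigma^2/2}\bar\Phi(\varsigma)$. By Eq. (12) and Jensen's inequality, its average is at least $1/c_k$. $\square$

**Proposition 2 (Critical budget).** *Equation (9) holds for every $E\ne0$.*

*Proof.* Let $H(M)=\langle(1-Y_M)_+\rangle$ and $H_*=\inf_MH(M)$.

*Bounds on $H_*$.* Since $(1-y)_+\le e^{-y}$, we have $H_*\le e^{-\mathcal I}$, including when $\mathcal I=\infty$. When $\mathcal I<\infty$, the rule of Lemma 3 has $\langle wY_M\rangle=0$ for all $M$. Hence $\langle w\rangle=\langle w(1-Y_M)\rangle\le H(M)$, and $H_*\ge e^{-\mathcal I}/c_k$.

*Proof that $B_c\le H_*$.* Suppose a rule $w$ with budget $B$ gives $D\Pi=0$. Then $F_s=E_s$, and Eq. (2) gives $\langle w\,(Fs)s_s^\top\rangle=0$. Also $FF^\top=E(I+X)^{-2}E^\top\preceq EE^\top$, so $F_pF_p^\top\preceq E_pE_p^\top$. Thus $(Es,s_s)$ has the law of $(Fs+\zeta,s_s)$ for an independent centered Gaussian $\zeta$. For every $M$, Jensen's inequality in $\zeta$ gives

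$$B=\langle w(1-Fs\cdot Ms_s)\rangle\le\langle(1-Fs\cdot Ms_s)_+\rangle\le H(M).$$

*Proof that $B_c\ge H_*$.* We may assume $\mathcal I<\infty$. For $M\ne0$, the variable $Y_M$ is negative with positive probability. So $H$ is coercive and has a minimizer $M_*$. It is differentiable because $\Pr(Y_M=1)=0$. Stationarity shows that $w_0=\mathbf 1\{Y_{M_*}<1\}$ satisfies $\langle w_0\,(Es)s_s^\top\rangle=0$, and hence $\langle w_0\rangle=H_*$.

It remains to obtain zero forgetting at a finite penalty. Fix $0<\vartheta<1$ and let $S_0=\vartheta\langle w_0ss^\top\rangle$. For symmetric $S$, let $\Psi(S,\varepsilon)\in\mathbb R^{k\times d}$ be the shared block of $ES(I+\varepsilon S)^{-1}$. Then $\Psi(S_0,0)=0$. The linear map $\Psi(\cdot,0)$ is onto, because the rows of $E$ and the shared basis vectors are linearly independent. The implicit function theorem gives $S_\varepsilon\to S_0$ with $\Psi(S_\varepsilon,\varepsilon)=0$ for small $\varepsilon>0$.

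Let $\mathcal K$ be a ball about the origin on which $w_0=1$. The map $Q\mapsto\langle\mathbf 1_{\mathcal K}(s^\top Qs)ss^\top\rangle$ on symmetric matrices is positive definite, hence invertible. So $S_\varepsilon=\langle w_\varepsilon ss^\top\rangle$ for

$$w_\varepsilon=\vartheta w_0+\mathbf 1_{\mathcal K}\,s^\top Q_\varepsilon s,\qquad Q_\varepsilon\to0.$$

For small $\varepsilon$ this is a valid rule, and its budget tends to $\vartheta H_*$. The penalty $\lambda=1/(\varepsilon\langle w_\varepsilon\rangle)$ gives $X=\varepsilon S_\varepsilon$ and $D\Pi=0$. Letting $\vartheta\to1$ completes the proof. $\square$

## C Finite pools

Let $s_1,\dots,s_n$ be independent latents. Put $X=\sum_iw_is_is_i^\top$ with $w_i\ge0$, and $P=X(I+X)^{-1}$. Below, $K$ denotes a sufficiently large universal constant.

### C.1 A bound that holds for all weights

**Lemma 4 (Uniform positivity).** *Suppose $\langle\exp(-s^\top Qs)\rangle\le\beta$. Except with probability at most $\exp(n\beta)-1$, every nonzero weight vector has $\operatorname{tr}(QP)>0$.*

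*Proof.* Let $P_J$ project onto the span of $\{s_i:i\in J\}$. We use the determinantal identity of Dereziński et al. (2020), recalling its proof. Let $\mu_J$ be the Gram determinant of $\{\sqrt{w_i}s_i:i\in J\}$ divided by $\det(I+X)$, with the empty determinant equal to one. By Cauchy–Binet, the $\mu_J$ sum to one. Adjoining a vector $v$ and applying the same expansion gives

$$1+v^\top(I+X)^{-1}v=\frac{\det(I+X+vv^\top)}{\det(I+X)}=1+\sum_J\mu_J\,v^\top(I-P_J)v.$$

Therefore $P=\sum_J\mu_JP_J$. For nonzero weights, $\mu_\emptyset<1$. It thus suffices to have $\operatorname{tr}(QP_J)>0$ whenever $1\le|J|\le N$.

Fix such a $J$. By orthogonal invariance, the conditional mean of $\sum_{i\in J}s_is_i^\top$ given $P_J$ is a nonrandom multiple of $P_J$. Taking traces shows that the multiple is $N$. Markov's and Jensen's inequalities give

$$\Pr\big(\operatorname{tr}(QP_J)\le0\big)\le\big\langle e^{-N\operatorname{tr}(QP_J)}\big\rangle\le\big\langle e^{-\sum_{i\in J}s_i^\top Qs_i}\big\rangle\le\beta^{|J|}.$$

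The sum over nonempty $J$ is at most $(1+\beta)^n-1$. $\square$

### C.2 The critical pool size

**Proposition 3 (Zero forgetting from a pool).** *For any $E\ne0$, the probability that some nonzero weights give $\mathcal L_1=0$ is at most $\exp(ne^{-\mathcal I})-1$. It is at least $1-\delta$ if*

$$n\ge Kc_ke^{\mathcal I}\big(kd+\log(1/\delta)\big).$$

*Proof.* Write $Y_M=s^\top Qs$. If $EP\Pi=0$, then $\operatorname{tr}(QP)=0$. The upper bound follows from Lemma 4, using the choices of $M$ in Appendix B.

For the lower bound, thin the pool by the rule of Lemma 3. For the $m$ survivors, the matrices $G_i=(Es_i)s_{i,s}^\top\in\mathbb R^{k\times d}$ are independent and symmetrically distributed, and their law gives zero mass to every hyperplane through the origin. For such vectors, Wendel (1962) shows that the probability of lying in a common closed half-space through the origin is $\Pr(\mathrm{Bin}(m-1,\tfrac12)<kd)$.

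By Chernoff bounds for $m$ and for this binomial, the $G_i$ positively span $\mathbb R^{k\times d}$ with probability at least $1-\delta$. Writing $-\sum_iG_i$ as a nonnegative combination then gives strictly positive weights on the survivors with $\sum_iw_iG_i=0$. The map $(w,\varepsilon)\mapsto\Psi(\sum_iw_is_is_i^\top,\varepsilon)$ vanishes at these weights and $\varepsilon=0$, and its derivative in $w$ is onto. The implicit function theorem gives a zero with $\varepsilon>0$ and all these weights positive. The weights $\varepsilon w_i$ then give $D\Pi=0$. $\square$

### C.3 The trade-off from a pool

**Proposition 4 (Reachable trade-offs).** *Let $E$ be balanced, $0<\phi<\pi/2$ and $\beta=\cos^k\phi$.*

*(a) Except with probability at most $2(\exp(n\beta)-1)$, every weighting is dominated by a point within distance $\|e\|\tan\phi$ of the uniform chord.*

*(b) For fixed $z\in\Lambda(\phi)\setminus\{0,e\}$, some weights give $D=D(z)$ with probability at least $1-\delta$, provided*

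$$n\ge K\frac{c_k}{\beta}\Big(kN\log\frac{2c_k}{\beta}+\log\frac1\delta\Big).$$

*Proof.* (a) Let $e^\perp=(b,-a)$, $U=E/\|e\|$, $V=D(e^\perp)/\|e\|$ and $\tau=\tan\phi$. Consider the two quadratic forms

$$Y_\pm=\tau^2\|Us\|^2\pm\tau\,Us\cdot Vs.$$

Integrating first over $Vs$ gives $\langle\exp(-Y_\pm)\rangle=(1+\tau^2)^{-k/2}=\beta$. Put $p=\operatorname{tr}(UPU^\top)/k\in[0,1]$ and $h=\operatorname{tr}(UPV^\top)/k$. Outside the exceptional events of Lemma 4, all weights satisfy $|h|\le\tau p$. The orthogonal projection of $D$ onto the plane $\{D(z)\}$ is $D(pe+he^\perp)$, and this projection increases neither loss.

(b) We pass from half-space probabilities to membership in a random cone, as Hayakawa et al. (2023) do for convex hulls. Let $\psi\le\phi$ be the angle between $z$ and $e-z$. Take $U,V$ as in the proof of Proposition 1, and let $\tau=\tan\psi$.

By Eq. (2), we need $U+\tau V$ to lie in the cone generated by the matrices $(Us_i)s_i^\top$, which is a linear feasibility problem. If it does not, Farkas' lemma gives $T$ with $\operatorname{tr}(T(U+\tau V)^\top)>0$ such that the pool misses the set $\{s:Us\cdot Ts>0\}$. We bound the measure of every such set from below.

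Write $s=U^\top u+s'$ with $s'\in\ker U$. Then

$$Us\cdot Ts=u^\top T(U+\tau V)^\top u+u^\top T(s'-\tau V^\top u).$$

Given $u$, the second term is nonnegative with probability at least $\bar\Phi(\tau\|u\|)$. The first term has positive mean, and its sign is independent of $\|u\|$. Its centered version $Z$ is a Gaussian quadratic form, so $\langle Z^4\rangle\le15\langle Z^2\rangle^2$. Either $Z\equiv0$, or the Cauchy–Schwarz and Hölder inequalities give

$$\Pr(Z\ge0)\ge\frac{\langle|Z|\rangle^2}{4\langle Z^2\rangle}\ge\frac1{60}.$$

By Eq. (13), each set therefore has measure at least $\epsilon=\beta/(120c_k)$.

These sets are positivity sets of a linear space of functions of dimension at most $kN$, so their VC dimension is at most $kN$. The $\epsilon$-net theorem (Blumer et al., 1989) states that $O(\epsilon^{-1}(kN\log(1/\epsilon)+\log(1/\delta)))$ independent samples meet every set of measure at least $\epsilon$ in such a class, with probability at least $1-\delta$. On that event no separating $T$ exists. $\square$
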